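\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\newL}{\tilde{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\Int}{\mathsf{I}}
\newcommand{\Err}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\ext}{ext}

\title{Sharp order barriers for the recovery of boundary costates\\
in the discrete new Lagrangian approach to optimal control}
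\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In the discrete new Lagrangian approach of Konopik et al., the first and last costates are fixed by the variational principle provided two matrices have full rank. This hypothesis fails for simple low-order schemes on underactuated systems. We determine the order that restores it, for small steps and locally uniformly in phase space. The results concern smooth systems with $d\ge1$ unactuated degrees of freedom and any number of inputs, and partitioned Runge--Kutta schemes with positive weights and one control per stage. Under a Kalman condition with $2d+2$ terms and a constant rank condition, order $3d+2$ always suffices. This is sharp: we construct a scheme of order $3d+1$ that fails on a chain of integrators at every point and for every step size. The Gauss and Radau~IIA schemes guarantee the hypothesis in this class if and only if their order is at least $3d+2$. Without the constant rank condition the sharp order is $4d+2$, and the least number of stages of any scheme that guarantees the hypothesis is $2d+1$.

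\medskip
\noindent\textbf{Keywords:} \textit{optimal control, underactuated systems, discrete mechanics, Runge--Kutta methods, order barriers, controllability.}

\medskip
\noindent\textbf{Mathematics Subject Classification:} 49M25, 65L06, 65P10, 70Q05, 93B05.

\section{Introduction}

The necessary conditions of an optimal control problem (OCP) form a Hamiltonian system for states and costates. Suppose that the state equation is of second order and affine in the controls, and that the running cost is quadratic in the controls. Leyendecker et al.\ \cite{L23} showed that these conditions are then the Euler--Lagrange equations of a regular \emph{new Lagrangian}, whose configuration $y=(q,\lambda)$ consists of the position and a costate; see also \cite{K25b}. This makes discrete mechanics \cite{MW} directly applicable, and the resulting theory was developed by Konopik, Leyendecker, Maslovskaya, Ober-Bl\"obaum and Sato Mart\'in de Almagro \cite{K25}.

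In that theory the boundary velocities $v_0^-$ and $v_N^+$ are discrete momenta, and hence functions of the nodes $y_k$. Varying the discrete objective with respect to the first and last costate gives
\begin{equation}\label{eq:boundary}
(\nu-\lambda_0)^\top D_{\lambda_0}v_0^-=0,\qquad
(D_2\phi+\lambda_N^\top)\,D_{\lambda_N}v_N^+=0,
\end{equation}
where $\phi$ is the terminal cost and $\nu$ is the multiplier of the initial velocity. Hypothesis H1 of \cite[Theorem~2.8]{K25} asks that $D_{\lambda_0}v_0^-$ and $D_{\lambda_N}v_N^+$ be invertible. If it holds, \eqref{eq:boundary} yields the transversality conditions. If not, these have to be imposed separately. It is observed in \cite[Section~3.1]{K25} that H1 fails for members of the low-order family introduced there when the system is underactuated. Remark~2.13 of that paper points out that the relevant terms may carry high powers of the step size $h$, and its conclusion proposes high-order schemes as a next step. How high the order must be is left open.

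We answer this question for partitioned Runge--Kutta schemes with positive weights and one control per stage. Let $d\ge1$ be the number of degrees of freedom minus the number of inputs. We ask that H1 hold for all small $h$, locally uniformly in phase space, and consider two classes of smooth problems (Definition~\ref{def:regular}). \emph{Kalman regular} problems satisfy a controllability rank condition with $2d+2$ terms. \emph{Equiregular} problems also satisfy a constant rank condition. Controllable linear systems are equiregular. So is, on an open dense set, any analytic problem on a connected domain whose linearisation satisfies a Kalman condition at one point.
\begin{itemize}
\item For equiregular problems, the least order that guarantees H1 is $3d+2$ (Theorem~\ref{thm:equi}). One scheme of order $3d+1$ fails on a single-input linear system at all points and for all $h$. Every Gauss or Radau~IIA scheme of order at most $3d+1$ fails on some controllable linear system written in curvilinear coordinates.
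\item For Kalman regular problems, the least such order is $4d+2$. No scheme with fewer than $2d+1$ stages guarantees H1, whatever its coefficients, and the Gauss scheme with $2d+1$ stages does (Theorem~\ref{thm:kalman}).
\end{itemize}
The general Gauss and Radau examples, and those behind the second item, have three inputs and use starting points that depend on $h$ and converge as $h\to0$. The value $3d+2$ cannot be found by comparing Taylor expansions. The exact matrices may have an eigenvalue of size $h^{4d+1}$, and an arbitrary discrete Lagrangian can violate H1 on a linear system even at order $4d+2$ (Remark~\ref{rmk:size}).

Two lines of earlier work are close to ours. The first studies the symplectic structure, order and convergence of Runge--Kutta and variational discretisations of OCPs \cite{Hager,BL,SS,OJM,COT}. We use its description of the discrete adjoint equations. The second gives the small-time behaviour of exact controllability Gramians \cite{Seidman,SJP}, recently refined to two terms by Tr\'elat and Zuazua \cite{TZ}. Rescaling time to expose a matrix of polynomial moments is a device we take from these works; it also appears for exact discrete Lagrangians of higher order in \cite{CFM}. We know of no earlier sharp bound on the order or the number of stages at which a single discrete step retains the rank required by H1.

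Section~\ref{sec:setting} fixes the setting and reduces H1 to a controllability property of one step. Section~\ref{sec:upper} derives a sufficient order. Sections~\ref{sec:equi} and~\ref{sec:kalman} construct the matching counterexamples. Section~\ref{sec:examples} treats the orbital transfer of \cite{K25}, where the threshold is four, and gives an explicit failure of the fourth-order Gauss scheme.

\section{The continuous and discrete setting}\label{sec:setting}

\subsection{Continuous setting}

Let $q$ range over an open set $\mathcal Q\subset\R^n$, let $u\in\R^m$, and put $d=n-m\ge1$. The OCP is
\begin{equation}\label{eq:ocp}
\min\ \phi(q(T),\dot q(T))+\frac12\int_0^T|u|^2\,dt
\quad\text{subject to}\quad \ddot q=f(q,\dot q)+\rho(q)u,
\end{equation}
with $q(0)$ and $\dot q(0)$ given. The data are $C^\infty$ and $\rho$ has rank $m$. A control metric $\mathrm g(q)$ as in \cite{K25} is covered by replacing $\rho$ with $\rho\,\mathrm g^{-1/2}$. The new Lagrangian is
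\[
\newL=\dot\lambda^\top\dot q+\lambda^\top f(q,\dot q)+\tfrac12|\rho(q)^\top\lambda|^2 .
\]
Write $p$ and $v$ for the momenta of $q$ and $\lambda$. The extremals $z=(q,v,\lambda,p)$ solve
\begin{equation}\label{eq:extremal}
\dot q=v,\qquad \dot v=f+\rho u,\qquad
\dot\lambda=p-F^\top\lambda,\qquad \dot p=K^\top\lambda,\qquad u=\rho^\top\lambda .
\end{equation}
Here $F=D_2f$, and $K$ is the derivative of $f+\rho u$ with respect to $q$ at fixed $u$.

Along an extremal, the linearised state equation for $\xi=(\delta q,\delta v)$ is
\[
\dot\xi=A\xi+B_0\,\delta u,\qquad
A=\begin{pmatrix}0&I\\K&F\end{pmatrix},\qquad
B_0=\begin{pmatrix}0\\\rho\end{pmatrix}.
\]
Let $\Phi(t_0,t)$ be its transition matrix from time $t$ to time $t_0$. As in \cite{SM}, set $B_{k+1}=\dot B_k-AB_k$, where the dot is the derivative along \eqref{eq:extremal}. The $B_k$ are smooth functions of $z$, and
\begin{equation}\label{eq:derivative}
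\partial_t^k\bigl[\Phi(t_0,t)B_0(z(t))\bigr]=\Phi(t_0,t)B_k(z(t)).
\end{equation}
Let $\pi(\delta q,\delta v)=\delta q$ and $C_k=\pi B_k$. Then $C_0=0$, $C_1=-\rho$ and $C_2=F\rho-2\dot\rho$.

\begin{definition}\label{def:regular}
Let $\Op$ be an open set of points $z$. The problem is \emph{Kalman regular} on $\Op$ if
\[
\rank[B_0,\dots,B_{2d+1}]=2n\quad\text{on }\Op .
\]
It is \emph{equiregular} on $\Op$ if, in addition, $\rank[C_1,\dots,C_k]$ is constant on $\Op$ for each $k\le2d+1$.
\end{definition}

The second term is adapted from \cite{ABR}. Here it refers to the projection of the controllability flag to configuration space.

\begin{remark}\label{rmk:generic}
Suppose that $\mathcal Q$ is connected, the data are analytic, and the columns of all the $B_k$ span $\R^{2n}$ at one point. The maximal rank $r_k$ of $[B_0,\dots,B_k]$ is attained on an open dense set, and $r_1=2m$. If $r_{k+1}=r_k$, then on some open set $B_{k+1}$ is a smooth combination of its predecessors. By differentiation so are all later $B_l$, and analyticity forces $r_k=2n$. Thus $r_k$ increases strictly until it reaches $2n$, so $r_{2d+1}=2n$. The problem is therefore equiregular on an open dense set. For a controllable linear system the $B_k$ are constant, so it is equiregular everywhere.

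This remains true after a change of configuration coordinates $q\mapsto\tilde q$. By \eqref{eq:derivative}, such a change multiplies every $B_k$ by the Jacobian of its tangent lift, and every $C_k$ by $D\tilde q$.
\end{remark}

\subsection{Discrete setting}

A \emph{scheme} with $s$ stages is a triple $(a,\hat a,b)$ with $a,\hat a\in\R^{s\times s}$, $b_i>0$ and $\sum_ib_i=1$. Given stage controls $U=(U_1,\dots,U_s)$, its state step is
\begin{equation}\label{eq:step}
\begin{aligned}
Q_i&=q_0+h\sum_ja_{ij}V_j, &\qquad q_1&=q_0+h\sum_ib_iV_i,\\
V_i&=v_0+h\sum_j\hat a_{ij}G_j, & v_1&=v_0+h\sum_ib_iG_i,
\end{aligned}
\end{equation}
where $G_i=f(Q_i,V_i)+\rho(Q_i)U_i$. Implicit equations are always solved on the branch that is smooth at $h=0$. Regarding $v_0$ and $v_1$ as functions of $(q_0,q_1,U)$, define the discrete new Lagrangian
\begin{equation}\label{eq:Ld}
\newL_d(y_0,y_1,h)=\ext_U\Bigl[\lambda_1^\top v_1-\lambda_0^\top v_0-\frac h2\sum_ib_i|U_i|^2\Bigr].
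\end{equation}
The proof of Lemma~\ref{lem:factor} shows that it is well defined for small $h$. The boundary velocities of \cite{K25}, namely $v_0^-=-D_{\lambda_0}\newL_d$ and $v_1^+=D_{\lambda_1}\newL_d$, are the values of $v_0$ and $v_1$ at the critical $U$.

We give $\R^s$ the inner product $\ip XY=\sum_ib_iX_iY_i$ and multiply vectors componentwise. Let $a^*$ be the adjoint of $a$, let $\one=(1,\dots,1)^\top$, and put
\[
c=a\one,\qquad \theta=\hat a^*\one,\qquad a^\dagger=\one b^\top-a^* .
\]
Adjoining \eqref{eq:step} to \eqref{eq:Ld} with multipliers gives the usual discrete adjoint equations \cite{Hager,BL,SS}. That is, the discrete Hamiltonian map of $\newL_d$ is the partitioned Runge--Kutta method for \eqref{eq:extremal} with weights $b$ and with the matrices $a,\hat a,\hat a^\dagger,a^\dagger$ for $q,v,\lambda,p$, respectively. The scheme has \emph{order $r$} if this map has local error $O(h^{r+1})$, locally uniformly in $z$, for every problem \eqref{eq:ocp} in every dimension.

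\begin{remark}
The choice $\hat a=a$ gives the standard direct Runge--Kutta methods. The choice $\hat a=a^\dagger$ gives the variational partitioned Runge--Kutta (VPRK) methods \cite{MW} for $\newL$. The low-order family of \cite{K25} is of the second kind, with $b=(\alpha,1-\alpha)$, $c=(1-\gamma,\gamma)$ and $a=cb^\top$, a stage of weight zero being omitted. By the \emph{Gauss} and \emph{Radau} schemes we mean the VPRK schemes whose $(a,b)$ is the Gauss or Radau~IIA tableau.
\end{remark}

Let $M^-(z,h)=-D_{\lambda_0}v_0^-$ and $M^+(z,h)=D_{\lambda_1}v_1^+$, both evaluated on the step that starts at $z$. Up to sign, the matrices in \eqref{eq:boundary} are $M^-$ on the first step and $M^+$ on the last. The starting points of these steps are unknown in advance and depend on $h$, which suggests the following definition.

\begin{definition}\label{def:H1}
A scheme \emph{satisfies H1 on $\Op$} if for every compact $\mathcal Z\subset\Op$ there is $h_0>0$ such that $M^\pm(z,h)$ are invertible for $z\in\mathcal Z$ and $0<h\le h_0$. For fixed $d$, it \emph{guarantees H1 for equiregular problems} if it satisfies H1 on $\Op$ whenever a problem with $n-m=d$ is equiregular on $\Op$. The same wording is used for Kalman regular problems.
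\end{definition}

\subsection{Reduction to a single step}

Linearise \eqref{eq:step} at the stage values of the step starting at $z$, and write the result as
\begin{equation}\label{eq:linstep}
\xi_1=\Phi_d\,\xi_0+\Gamma\,\delta U .
\end{equation}
Define the $n\times sm$ matrices $R^-=\pi\Gamma$ and $R^+=\pi\Phi_d^{-1}\Gamma$.

\begin{lemma}\label{lem:factor}
Locally uniformly in $z$, there are matrices $S^\pm=I+O(h)$ and a symmetric matrix $W=(\diag(b)\otimes I_m)^{-1}+O(h)$ such that
\[
M^\pm=h^{-3}\,(S^\pm R^\pm)\,W\,(S^\pm R^\pm)^\top .
\]
In particular, $\rank M^\pm=\rank R^\pm$ for small $h$.
\end{lemma}

\begin{proof}
Put $\bar v=(q_1-q_0)/h$. Then $v_0=\bar v-h\sum_{i,j}b_i\hat a_{ij}G_j$. After this substitution the stage equations are smooth in $(q_0,\bar v,U,h)$, and at $h=0$ they read $Q_i=q_0$, $V_i=\bar v$. The implicit function theorem gives a smooth solution. On it, $G_j$ equals $f(q_0,\bar v)+\rho(q_0)U_j$ plus $h$ times a smooth function. Hence the second derivatives of $v_0$ and $v_1$ in $U$ are $O(h^2)$.

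The $U$-gradient of the bracket in \eqref{eq:Ld}, divided by $h$, is therefore smooth at $h=0$. The $U$-Hessian of the bracket is $-hW^{-1}$ with $W$ as stated. So the critical point is locally unique and smooth. Let $E^-=D_Uv_0$ and $E^+=D_Uv_1$ at fixed $q_0,q_1$. Differentiating the stationarity condition gives
\[
D_{\lambda_0}U=-h^{-1}W(E^-)^\top,\qquad D_{\lambda_1}U=h^{-1}W(E^+)^\top ,
\]
and thus $M^\pm=h^{-1}E^\pm W(E^\pm)^\top$.

Finally, set $\xi_0=(0,\delta v_0)$ and $\xi_1=(0,\delta v_1)$ in \eqref{eq:linstep}. In block notation this yields
\[
(\Phi_d)_{12}\,\delta v_0=-R^-\delta U,\qquad (\Phi_d^{-1})_{12}\,\delta v_1=R^+\delta U .
\]
Since $(\Phi_d^{\pm1})_{12}=\pm hI+O(h^2)$, we obtain $E^\pm=-h^{-1}S^\pm R^\pm$.
\end{proof}

Thus $M^-$ is invertible exactly when the stage controls of one step can move $q_1$ in every direction, to first order. The matrix $M^+$ expresses the same property backwards in time.

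\section{A sufficient order}\label{sec:upper}

The internal stages of a scheme may be much less accurate than its final value. We avoid them by testing $R^\pm$ only on polynomial control variations, whose effect is governed by the order alone. For $X\in\R^s$ and $w\in\R^m$, write $X\otimes w=(X_iw)_i$. Put $\sigma_-=1$ and $\sigma_+=0$.

\begin{lemma}\label{lem:moments}
Let the scheme have order $r$, let $P$ be a polynomial of degree $j$, and let $w\in\R^m$. Along the extremal with $z(0)=z$, and locally uniformly in $z$,
\[
h^{-1}R^\pm\bigl(P(c)\otimes w\bigr)
=\int_0^1P(\sigma)\,\pi\Phi(h\sigma_\pm,h\sigma)B_0(z(h\sigma))\,w\,d\sigma+O(h^{r-j}).
\]
\end{lemma}

\begin{proof}
By linearity we may take $P(\sigma)=\sigma^j$. Keep the controls, and enlarge the system by coordinates $x\in\R^n$ and $\tau\in\R$ with
\[
\ddot x=D_1f\,x+D_2f\,\dot x+(D\rho(q)\,x)\,u+\tau^j\rho(q)w,\qquad \ddot\tau=0 .
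\]
This is again a problem of the form \eqref{eq:ocp}. Start it from $z$, from $(x,\dot x)=\xi_0$ and $(\tau,\dot\tau)=(0,1)$, and with the new components of $\lambda$ and $p$ equal to zero.

The equation for $q$ involves neither $x$ nor $\tau$. The new components of $\lambda$ and $p$ therefore satisfy homogeneous linear equations, and they remain zero both in the flow and in the stages. So the old variables and the controls are unchanged. The stage values of $\tau$ are $hc_i$. The $x$-part of the step is thus \eqref{eq:linstep} with $\delta U=h^jc^j\otimes w$, and the order assumption gives
\[
\Phi_d\,\xi_0+h^j\,\Gamma(c^j\otimes w)
=\Phi(h,0)\xi_0+\int_0^ht^j\,\Phi(h,t)B_0(z(t))\,w\,dt+O(h^{r+1}).
\]
Taking $w=0$ shows that $\Phi_d^{-1}=\Phi(0,h)+O(h^{r+1})$. Now take $\xi_0=0$, divide by $h^{j+1}$, and apply $\pi$ or $\pi\Phi_d^{-1}$.
\end{proof}

Each additional degree of the test polynomial costs one order. The number of test polynomials needed turns out to be the number of those $C_k$ that contribute new directions.

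\begin{proposition}\label{prop:upper}
Let $\Idx\subset\{1,\dots,\kappa\}$. Assume that, on $\Op$,
\begin{enumerate}
\item[(i)] $[C_1,\dots,C_\kappa]$ has rank $n$;
\item[(ii)] for $k\le\kappa$ with $k\notin\Idx$, one has $C_k=\sum_{i<k}C_iT_{ik}$ with continuous matrices $T_{ik}$.
\end{enumerate}
Then every scheme of order $r\ge\kappa+|\Idx|$ satisfies H1 on $\Op$. More precisely, for each compact $\mathcal Z\subset\Op$ there is $\gamma_0>0$ such that $M^\pm(z,h)\succeq\gamma_0h^{2\kappa-1}I$ for $z\in\mathcal Z$ and small $h$.
\end{proposition}

\begin{proof}
Fix one of the two signs and a unit vector $\chi\in\R^n$. All estimates below are uniform in $\chi$ and in $z\in\mathcal Z$. For small $h$, the points $z(h\sigma_\pm)$ lie in a fixed compact subset of $\Op$. Put
\[
g_k=\frac{h^k}{k!}\,C_k(z(h\sigma_\pm))^\top\chi\in\R^m,\qquad
\omega=\max_{1\le k\le\kappa}|g_k| .
\]
By (i), $h^\kappa=O(\omega)$. By (ii), $g_k=O(h\omega)$ for $k\notin\Idx$. Taylor's formula, with \eqref{eq:derivative} and $C_0=0$, then gives for $0\le\sigma\le1$
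\[
\chi^\top\pi\Phi(h\sigma_\pm,h\sigma)B_0(z(h\sigma))
=\sum_{k\in\Idx}(\sigma-\sigma_\pm)^k\,g_k^\top+O(h\omega).
\]
Apply Lemma~\ref{lem:moments} to $P=(\sigma-\sigma_\pm)^j$ for $0\le j<|\Idx|$. Since $r-j\ge\kappa+1$, its error term is also $O(h\omega)$. Hence, for each basis vector $w$ of $\R^m$,
\[
h^{-1}\chi^\top R^\pm\bigl((c-\sigma_\pm\one)^j\otimes w\bigr)
=\sum_{k\in\Idx}\frac{(\pm1)^{j+k}}{j+k+1}\,g_k^\top w+O(h\omega).
\]
Up to signs of rows and columns, the coefficients form a square Cauchy matrix, which is invertible. It follows that $\omega=O(h^{-1}|\chi^\top R^\pm|)+O(h\omega)$. For small $h$ the last term can be absorbed, and we obtain $h^{\kappa+1}=O(|\chi^\top R^\pm|)$. Lemma~\ref{lem:factor} turns this into the stated bound.
\end{proof}

\section{The order barrier for equiregular problems}\label{sec:equi}

Let $\Pol_k$ be the polynomials in $t$ of degree at most $k$, and put
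\[
\Int P=\int_0^tP,\qquad \Int^*P=\int_t^1P,\qquad
\Err[P]=\ip{\one}{P(c)}-\int_0^1P .
\]
Butcher's simplifying assumptions \cite{Butcher} can then be written as
\begin{align*}
\mathrm B(r)&:\ \Err[P]=0 &&\text{for }P\in\Pol_{r-1},\\
\mathrm C(\eta)&:\ aP(c)=(\Int P)(c) &&\text{for }P\in\Pol_{\eta-1},\\
\mathrm D(\zeta)&:\ a^*P(c)=(\Int^*P)(c) &&\text{for }P\in\Pol_{\zeta-1}.
\end{align*}
The next lemma is a known partitioned form of Butcher's theorem, cf.\ \cite{Sun}. We include its short proof.

\begin{lemma}\label{lem:order}
Assume $\mathrm B(r)$, $\mathrm C(\eta)$ and $\mathrm D(\zeta)$ with $\eta+\zeta=r-1$ and $|\eta-\zeta|\le1$. Then the partitioned method with matrices $a,a^\dagger$ and weights $b$ satisfies all order conditions up to order $r$. In particular, the schemes $(a,a,b)$ and $(a,a^\dagger,b)$ have order $r$.
\end{lemma}

\begin{proof}
The matrix $a^\dagger$ satisfies $\mathrm C(\zeta)$ and $\mathrm D(\eta)$ at the nodes $c$, so by symmetry we may assume $\eta\le\zeta$. The order conditions \cite[Section~III.2]{HLW} are indexed by rooted trees with at most $r$ vertices and edges labelled $a$ or $a^\dagger$. Each asks that the elementary weight keep its value when the matrices are replaced by $\Int$ and the quadrature by $\int_0^1$. In both expressions the root can be moved to any vertex, provided the operators on the reversed edges are replaced by their adjoints.

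Move it to a vertex all of whose branches have at most $r/2$ vertices. The matrices $a$, $a^\dagger$ and their adjoints are exact on $\Pol_{\eta-1}$. By induction, a branch with $k\le\eta$ vertices gives the exact polynomial, which has degree $k$. If all branches are of this kind, $\mathrm B(r)$ finishes the argument.

Otherwise $\zeta=\eta+1$, and one edge splits the tree into two parts of $\eta+1$ vertices each. The weight is then $\ip{P(c)}{a\tilde P(c)}$ or $\ip{P(c)}{a^\dagger\tilde P(c)}$, with the exact polynomials $P,\tilde P\in\Pol_\eta$. Both are exact by $\mathrm B(r)$, because $a^*$ and $a^\dagger$ are exact on $\Pol_\eta$.
\end{proof}

Both constructions in this section start from the chain of integrators
\begin{equation}\label{eq:chain}
\ddot x_0=u,\qquad \ddot x_k=x_{k-1}\quad(1\le k\le d).
\end{equation}
It is controllable, with $n=d+1$ and $m=1$. By \eqref{eq:step}, the row of $R^-$ belonging to $x_k$ is
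\begin{equation}\label{eq:rows}
U\longmapsto h^{2k+2}\ip{\theta}{(a\hat a)^kU},
\end{equation}
where from now on we write $U$ for $\delta U$. Put $e_k(t)=(1-t)^k/k!$, so that
\[
\Int^*e_k=e_{k+1},\qquad \int_0^1\frac{t^j}{j!}\,e_k\,dt=\frac1{(j+k+1)!}.
\]
The Cauchy matrix $(1/(2k+j+2))_{0\le j,k<d}$ is invertible. Hence there are unique $\alpha_0,\dots,\alpha_d$ with
\begin{equation}\label{eq:alpha}
\alpha_d=1,\qquad \int_0^1P\sum_{k=0}^d\alpha_ke_{2k+1}\,dt=0\quad\text{for all }P\in\Pol_{d-1}.
\end{equation}
At order $3d+1$, Lemma~\ref{lem:moments} controls the last row only on test polynomials of degree below $d$. By \eqref{eq:alpha}, these do not detect one combination of the rows. We shall make that combination vanish.

\subsection{A scheme that fails at every point}

\begin{proposition}\label{prop:chain}
For every $d\ge1$ there is a scheme $(a,a,b)$ of order $3d+1$, with $2d+1$ stages, for which $M^-(z,h)$ is singular on the system \eqref{eq:chain} for all $z$ and all $h>0$.
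\end{proposition}

\begin{proof}
Take the Gauss nodes and weights on $[0,1]$ with $s=2d+1$. Evaluation at the nodes identifies $\Pol_{2d}\subset L^2(0,1)$ isometrically with $\R^s$. Put $\eta=\lfloor3d/2\rfloor$ and $\zeta=\lceil3d/2\rceil$, so that $1\le\eta\le\zeta\le2d$ and $\eta+\zeta=3d$.

Define $\mu_l=1/(l+1)!$ for $0\le l\le2d$, and continue the sequence by
\begin{equation}\label{eq:recurrence}
\sum_{k=0}^d\alpha_k\,\mu_{j+2k+1}=0\qquad(j\ge0).
\end{equation}
By \eqref{eq:alpha}, the formula $\mu_l=1/(l+1)!$ remains valid up to $l=3d$. For $0\le k\le2d$, let $X_k$ be the unique polynomial with $X_k-e_k\in\Pol_\eta$ and
\begin{equation}\label{eq:X}
\int_0^1\frac{t^j}{j!}\,X_k\,dt=\mu_{j+k}\qquad(0\le j\le\eta).
\end{equation}
If $k\le\zeta$, then $j+k\le3d$ and so $X_k=e_k$. If $k>\zeta$, then $k>\eta$ and $X_k$ still has degree $k$. Thus $X_0,\dots,X_{2d}$ is a basis of $\Pol_{2d}$. Set
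\[
X_{2d+1}=-\sum_{k<d}\alpha_kX_{2k+1}.
\]
By \eqref{eq:recurrence}, equation \eqref{eq:X} also holds for $k=2d+1$.

Define $a$ by $a^*X_k=X_{k+1}$ for $0\le k\le2d$. For $k<\zeta$ this reads $a^*e_k=\Int^*e_k$, which is $\mathrm D(\zeta)$. For $j<\eta$ and all $k\le2d$,
\[
\Bigl\langle a\frac{t^j}{j!},X_k\Bigr\rangle=\mu_{j+k+1}
=\Bigl\langle\frac{t^{j+1}}{(j+1)!},X_k\Bigr\rangle .
\]
This is $\mathrm C(\eta)$; in particular, $c=a\one$ is the vector of Gauss nodes. The quadrature satisfies $\mathrm B(4d+2)$, so Lemma~\ref{lem:order} gives order $3d+1$.

With $\hat a=a$, the rows \eqref{eq:rows} are $h^{2k+2}\ip{X_{2k+1}}{\cdot}$ for $0\le k\le d$. They are linearly dependent by the definition of $X_{2d+1}$. Since \eqref{eq:chain} is linear and triangular, the factorisation of $M^-$ in Lemma~\ref{lem:factor} holds for every $h>0$. Hence $M^-$ is singular.
\end{proof}

\subsection{Gauss and Radau schemes}

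The scheme just constructed was tailored to the system. We now fix a standard VPRK scheme and adapt only the coordinates. The $s$-stage Gauss tableau satisfies $\mathrm B(2s)$, $\mathrm C(s)$, $\mathrm D(s)$ and $a^\dagger=a$. The Radau~IIA tableau satisfies $\mathrm B(2s-1)$, $\mathrm C(s)$, $\mathrm D(s-1)$, $c_s=1$ and $a_{sj}=b_j$. Both have positive weights and distinct nodes; see \cite[Section~IV.5]{HW}. By Lemma~\ref{lem:order} the schemes have order $r=2s$ and $r=2s-1$, respectively. In both cases $\Err[t^r]\ne0$.

\begin{proposition}\label{prop:gauss}
Consider a Gauss or Radau scheme with $r\le3d+1$. There is a problem with $m=3$ and $n=d+3$, obtained from a controllable linear system by a polynomial change of configuration coordinates, and there are points $z^h\to z^0$, such that $M^-(z^h,h)$ is singular for all small $h>0$.
\end{proposition}

\begin{proof}
\emph{The system.} Add to \eqref{eq:chain} the equations $\ddot\tau=u'$ and $\ddot\varepsilon=u''$, with two new controls $u',u''$. For a polynomial $P\in\Pol_{2d}$ to be chosen, let $\psi(\tau,\varepsilon)=\varepsilon^{2d}P(\tau/\varepsilon)$, which is again a polynomial. Replace the coordinate $x_d$ by $\tilde x_d=x_d+\psi x_0$. Its equation is
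\begin{equation}\label{eq:curvilinear}
\ddot{\tilde x}_d=x_{d-1}+\psi u+2\dot\psi\,\dot x_0+\ddot\psi\,x_0 ,
\end{equation}
where $\dot\psi$ and $\ddot\psi$ are expanded by the chain rule. The coefficients of the controls depend only on the configuration, so the system is of the form \eqref{eq:ocp}.

Let $z^h$ have $\dot\tau=1$, $\varepsilon=h$ and all other components zero. In the step from $z^h$ all controls vanish, as do the stage values of the chain. The stage values of $\tau$ and $\varepsilon$ are $hc_i$ and $h$. Those of $\psi,\dot\psi,\ddot\psi$ are therefore $h^{2d}P(c_i)$, $h^{2d-1}P'(c_i)$, $h^{2d-2}P''(c_i)$.

The equations for $x_0,\dots,x_{d-1},\tilde x_d$ are linear and homogeneous in $(x,\dot x,u)$. So the corresponding rows of $R^-$ involve only the variation $U$ of $u$. For $k<d$ they are given by \eqref{eq:rows}, now with $\theta=\one-c$. The row of $\tilde x_d$ is
\[
U\longmapsto h^{2d+2}\bigl[\ip{\theta}{(a\hat a)^dU}+\beta(P,U)+P(1)\ip\theta U\bigr],
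\]
where
\[
\beta(P,U)=\ip{\theta}{P(c)U+2P'(c)\,\hat aU+P''(c)\,a\hat aU}-P(1)\ip\theta U .
\]
Put $\ell(U)=\sum_{k=0}^d\alpha_k\ip\theta{(a\hat a)^kU}$. These $d+1$ rows are dependent if $\ell+\beta(P,\cdot)=0$. It suffices to achieve
\begin{equation}\label{eq:target}
\ell(c^j)+\beta(P,c^j)=0\qquad(0\le j\le r-s-1).
\end{equation}
For Gauss, these $c^j$ span $\R^s$. For Radau, they span $\R^s$ together with the last unit vector. Both functionals vanish on that vector, because $\theta_s=0$ and the last column of $\hat a=a^\dagger$ is zero.

\emph{The functional $\ell$.} The number $\ip\theta{(a\hat a)^kc^j}=\ip{\one}{\hat a(a\hat a)^kc^j}$ is the weight of a tree with $2k+j+2$ vertices. If $j\le r-2d-2$, it equals $\int_0^1t^je_{2k+1}\,dt$ for every $k\le d$. As $r\le3d+1$, such $j$ are at most $d-1$, so \eqref{eq:alpha} gives
\begin{equation}\label{eq:ell}
\ell(c^j)=0\qquad(0\le j\le r-2d-2).
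\end{equation}

\emph{The form $\beta$.} We claim that, for $k\ge s$ and $j\ge0$,
\begin{equation}\label{eq:beta}
\beta(t^k,c^j)=0\ \text{ if }j+k<r-1,\qquad
\beta(t^k,c^j)\ne0\ \text{ if }j+k=r-1 .
\end{equation}
Let $Y=\Int^2t^j$. In the range considered, $j\le s-1$, and so $\ip\theta{c^j}=Y(1)$. Integration by parts gives $\int_0^1(1-t)(t^kY)''\,dt=Y(1)$. If $j\le s-2$, then $\hat ac^j=Y'(c)$ and $a\hat ac^j=Y(c)$. Therefore
\[
\beta(t^k,c^j)=\Err\bigl[(1-t)(t^kY)''\bigr].
\]
The polynomial in brackets has degree exactly $j+k+1$, and \eqref{eq:beta} follows.

The only remaining case is the Gauss scheme with $j=s-1$ and $k=s$. Here $\hat ac^j=Y'(c)$ still holds, but $a\hat ac^j=Y(c)+\Delta/s$ with $\Delta=ac^s-c^{s+1}/(s+1)$. By $\mathrm D(s)$,
\[
\ip{c^i}{\Delta}=-\Bigl(\frac1{i+1}+\frac1{s+1}\Bigr)\Err[t^{i+s+1}]\qquad(0\le i\le s-1),
\]
and this vanishes for $i<s-1$. Hence
\begin{align*}
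\beta(t^s,c^{s-1})&=\Err\bigl[(1-t)(t^sY)''\bigr]-(s-1)\ip{c^{s-1}}{\Delta}\\
&=\frac{2s+1}{s(s+1)}\bigl(-2s+(s-1)\bigr)\Err[t^{2s}]
=-\frac{2s+1}{s}\,\Err[t^{2s}]\ne0 .
\end{align*}

\emph{Choice of $P$.} Let $P=\sum P_kt^k$, the sum running over $s\le k\le\min(2d,r-1)$. The equations \eqref{eq:target} with $j\le r-2d-2$ hold automatically, by \eqref{eq:ell} and \eqref{eq:beta}. For each remaining $j$, the index $r-1-j$ lies in the range of the sum. Equation $j$ involves only the $P_k$ with $k\ge r-1-j$, and the coefficient of $P_{r-1-j}$ is nonzero. These equations can thus be solved in order of increasing $j$. Lemma~\ref{lem:factor} completes the proof.
\end{proof}

The step used in this proof is part of an optimal solution. For $\phi=0$ and the initial state contained in $z^h$, the zero control is the unique minimiser of both the continuous and the discrete problem.

\subsection{The exact threshold}

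\begin{theorem}\label{thm:equi}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Every scheme of order at least $3d+2$ guarantees H1 for equiregular problems. On each compact subset of $\Op$ one has $M^\pm\succeq\gamma_0h^{4d+1}I$ for some $\gamma_0>0$ and all small $h$.
\item[(b)] Order $3d+1$ does not suffice, even if only single-input linear systems are considered. Nor does it suffice for equiregular problems if only VPRK schemes are considered.
\item[(c)] The $s$-stage Gauss scheme guarantees H1 for equiregular problems if and only if $2s\ge3d+2$. The Radau scheme does so if and only if $2s-1\ge3d+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\kappa=2d+1$. Condition (i) of Proposition~\ref{prop:upper} follows from Kalman regularity and $C_0=0$. Let $\Idx$ be the set of $k$ at which $\rank[C_1,\dots,C_k]$ increases. The first increase is by $m$ and the total is $n$, so $|\Idx|\le d+1$. Condition (ii) holds because the Moore--Penrose inverse is continuous on matrices of constant rank. As $\kappa+|\Idx|\le3d+2$, this proves (a).

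The problems of Propositions~\ref{prop:chain} and~\ref{prop:gauss} are equiregular on the whole phase space by Remark~\ref{rmk:generic}. Together with (a), this gives (c) and the first claim of (b). For the second claim, use the Gauss scheme of order $3d+1$ if $d$ is odd, and the Radau scheme of that order if $d$ is even.
\end{proof}

\begin{remark}\label{rmk:size}
The exponent $4d+1$ in (a) is optimal, since the last row \eqref{eq:rows} is $O(h^{2d+2})$. The same size occurs for the exact discrete Lagrangian $\newL_d^e$ of the chain. Its matrix $M^-$ equals $\Phi_{12}^{-1}\mathcal G\,\Phi_{12}^{-\top}$, where $\Phi=\Phi(h,0)$ and
\[
\mathcal G_{kl}=h^{2k+2l+3}\int_0^1e_{2k+1}e_{2l+1}\,dt .
\]
Its least eigenvalue $\varsigma(h)$ is thus positive and of exact order $h^{4d+1}$. The discrete Lagrangian $\newL_d^e-\frac12\varsigma(h)|\lambda_1-\lambda_0|^2$ differs from $\newL_d^e$ by $O(h^{4d+3})$ along extremals, so it has order $4d+2$ in the sense of \cite{MW}. Yet its matrix $M^-$ is singular. The lower threshold $3d+2$ therefore depends on the structure of the schemes, which enters through Lemmas~\ref{lem:factor} and~\ref{lem:moments}.
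\end{remark}

\section{Barriers without the constant rank condition}\label{sec:kalman}

Where the rank of some $[C_1,\dots,C_k]$ changes, there is an obstruction that depends only on the number of stages.

\begin{theorem}\label{thm:kalman}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Every scheme of order at least $4d+2$ guarantees H1 for Kalman regular problems. In particular, the Gauss scheme with $2d+1$ stages does.
\item[(b)] No scheme with at most $2d$ stages guarantees H1 for Kalman regular problems. Neither does the Radau scheme with $2d+1$ stages, which has order $4d+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:upper} with $\kappa=2d+1$ and $\Idx=\{1,\dots,2d+1\}$, so that (ii) is void.

For every scheme in (b), the set $\{c_i:\theta_i\ne0\}$ has at most $2d$ elements; recall that $\theta_s=0$ for Radau. Choose a monic polynomial $P$ of degree $2d$ that vanishes on this set, and put $\psi(\tau,\varepsilon)=\varepsilon^{2d}P(\tau/\varepsilon)$. Consider
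\[
\ddot x_k=\tau^{2k}u\quad(0\le k<d),\qquad
\ddot x_d=\psi(\tau,\varepsilon)\,u,\qquad \ddot\tau=u',\qquad \ddot\varepsilon=u''.
\]
Here $n=d+3$ and $\rho$ has rank $3$. As before, let $z^h$ have $\dot\tau=1$, $\varepsilon=h$ and all other components zero.

The extremal through $z^0$ has zero controls, $\tau=t$, $\psi=t^{2d}$ and $K=F=0$. Hence $\Phi(0,t)B_0$ has the blocks $-t\rho$ and $\rho$. Suppose that a covector $(\chi,\chi')$ annihilates $B_0,\dots,B_{2d+1}$ at $z^0$. By \eqref{eq:derivative}, the three polynomials
\[
\sum_{k=0}^dt^{2k}(\chi'_k-t\chi_k),\qquad
\chi'_\tau-t\chi_\tau,\qquad \chi'_\varepsilon-t\chi_\varepsilon
\]
are then $O(t^{2d+2})$, so the covector is zero. The problem is thus Kalman regular on a neighbourhood $\Op$ of $z^0$.

At $z^h$, the row of $R^-$ belonging to $x_d$ is $U\mapsto h^{2d+2}\ip\theta{P(c)U}$, and it vanishes by the choice of $P$. So $M^-(z^h,h)$ is singular for all small $h$, while $z^h$ stays in a compact subset of $\Op$.
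\end{proof}

\begin{remark}
Some bound on the number of terms in the Kalman condition is indispensable. Given any scheme, repeat the proof with a monic $P$ of degree $k\ge\max(s,2d)$ that vanishes at all nodes, and with $\psi=\varepsilon^kP(\tau/\varepsilon)$. Then $[B_0,\dots,B_{k+1}]$ has rank $2n$ near $z^0$, and H1 still fails there.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Low-thrust orbital transfer}

The example of \cite[Section~6]{K25} has $q=(x,y)\ne0$, $f=-GMq/|q|^3$ and $\rho=(-y,x)^\top/|q|$. With $\vartheta$ the polar angle, we find $C_1=-\rho$ and $C_2=2\dot\vartheta\,q/|q|$. These vectors are independent wherever the angular momentum is nonzero. On that set Proposition~\ref{prop:upper} applies with $\kappa=2$ and $\Idx=\{1,2\}$. So every scheme of order four satisfies H1 there, with $M^\pm\succeq\gamma_0h^3I$ on compact subsets.

Order three is not enough. In the two-stage Radau scheme the last column of $\hat a$ is zero, so $U_2$ has no influence on $q_1$ and $\rank M^-\le1$ at every point. The threshold for this problem is therefore exactly four.

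\subsection{An explicit failure of the fourth-order Gauss scheme}

For $d=1$ and the two-stage Gauss scheme, the proof of Proposition~\ref{prop:gauss} gives $P=t^2/2$. The coordinate $\varepsilon$ can be dropped, which leaves
\[
\ddot x=u,\qquad \ddot\tau=u',\qquad
\ddot{\tilde x}=x+\tfrac12\tau^2u+2\tau\dot\tau\dot x+(\dot\tau^2+\tau u')\,x .
\]
Start with $\dot\tau=1$ and all other components zero; this point does not depend on $h$. The rows of $R^-$ for $x$ and $\tilde x$ are
\[
h^2\ip{\one-c}{U}\qquad\text{and}\qquad
h^4\ip{\one-c}{2a^2U+\tfrac12c^2U+2c\,aU}.
\]
On the basis $U=\one,c$, the first takes the values $h^2(\frac12,\frac16)$ and the second $h^4(\frac7{24},\frac7{72})$. Every variation of the controls therefore produces $\delta\tilde x=\frac7{12}h^2\,\delta x$ at the end of the first step. With $\phi=0$ this is one fixed OCP for which the first equation in \eqref{eq:boundary} does not determine $\lambda_0$ at the optimum, however fine the grid. By Theorem~\ref{thm:equi}, any scheme of order five removes the defect.

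\section{Conclusion and future work}

We have determined the order at which the rank hypothesis of \cite{K25} becomes automatic for partitioned Runge--Kutta schemes with positive weights, in the locally uniform sense of Definition~\ref{def:H1}. It is $3d+2$ for equiregular problems and $4d+2$ for Kalman regular ones. In the second class the least possible number of stages is $2d+1$. Below these thresholds the order alone gives no assurance, which supports the practice in \cite{K25} of imposing the transversality conditions directly.

Two questions remain open. For equiregular problems, the least number of stages over all schemes is at least $d+1$, because $\rank R^-\le s$ on the chain. It is at most $\lceil3d/2\rceil+1$ by Theorem~\ref{thm:equi}, and we do not know its exact value. Also, the starting points in Proposition~\ref{prop:gauss} move with $h$. Section~\ref{sec:examples} shows that a fixed point suffices for $d=1$ and the fourth-order Gauss scheme, and it would be interesting to know whether this holds for all $d$.

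\end{document}
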